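# NEARLY OPTIMAL RATES FOR TRANSFORMED PARTIAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transformed partial least squares chooses, for each of $q$ responses, the spline of unit variance whose squared covariances with $p$ covariates have the largest sum. With $J$ basis functions and $n$ observations, Zhu, Zhu and Li (2007) bounded the error of the maximized criterion by $J^{9/4}(pq)^{3/2}/\sqrt n$ and left the optimal rate open. We determine that rate up to a factor $\log J$, for non-random knots, a regular design, and $J$ at most a small multiple of $n/\log^3n$. When the unit linear combinations of the covariates have bounded $r$th moments, $r\ge4$, it is $q\min\{1,\sqrt{\min(p,J^{2/r})/n}+\sqrt{pJ}/n\}$. No eigengap, smoothness or homoscedasticity is assumed. The upper bound uses a U-statistic for a matrix exponential, which requires the moment bounds and is costly to compute. For $r=4$ and large $J$, we also find the worst-case error of the original estimator up to $\sqrt{\log J}$; it can be polynomially larger. Finally, under an eigengap, Hölder smoothness $s>1/2$ and $p=o(n^2)$, a simple split-sample estimator of each transformation attains the minimax squared-error rate $(1/n+p/n^2)^{2s/(2s+1)}$.

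*Key words and phrases:* Dvoretzky's theorem, largest eigenvalue, minimax rate, partial least squares regression, sliced inverse regression, spline, transformation, U-statistic.

## 1. Introduction

This work starts from a question of Zhu, Zhu and Li (2007). To relate three crop yields to 17 highly collinear weather measurements, they transformed each response and then applied partial least squares. Their transformations maximize a sum of squared covariances over a spline space. Under fourth moments, their Theorem 2 states that the sample and population maxima differ by
$$O_p\big(J^{9/4}(pq)^{3/2}/\sqrt n\big),\tag{1.1}$$
and that a unique maximizer is estimated consistently when this quantity tends to zero. They listed the optimal rate (Remark 1) and high-dimensional covariates (Section 7) as topics for further work.

For one response, the maximum is the largest eigenvalue of a spline approximation to $\mathrm{Cov}(E(X|Y))$, the matrix of sliced inverse regression (SIR, Li (1991)). Zhu and Yu (2007) proved root-$n$ normality of a spline estimator of this matrix in fixed dimension, and Zhu, Miao and Peng (2006) let the dimension grow in SIR. With $J$ slices, sub-Gaussian covariates and a stability condition, Lin, Zhao and Liu (2018) bounded the stochastic error of the matrix by $\sqrt{J^2p/n}+J^2p/n$. They also showed that the SIR directions are inconsistent unless $p=o(n)$. Minimax rates for those directions were obtained by Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023).

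The maximum is also the squared spectral norm of a cross-covariance matrix. Chen and Sanz-Alonso (2026) gave sharp deviation bounds for such matrices when both vectors are sub-Gaussian. The closest result to ours is that of Thépaut and Verzelen (2021), who estimated the spectral norm of a matrix observed in independent Gaussian noise of known, constant variance. In our scaling, their bound for the squared norm is $\sqrt{\min(p,J)/n}+\sqrt{pJ}/n$, and they showed that the second term cannot be avoided. In the present problem the noise has few moments, its covariance is unknown and varies with the response, and the Gram matrix of the splines is unknown as well.

We show that these difficulties cost at most a factor $\log J$. Moreover, $J$ in the first term can be replaced by $J^{2/r}$, and by no smaller power, when the covariates have $r\ge4$ moments. Table 1 gives the case $r=4$. The new rates hold under the conditions of Section 2, which require non-random knots, a regular design and $J\log^3n\le c_1n$.

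Table 1. Error of the maximized criterion when all unit linear combinations of the covariates have bounded fourth moments. Factors of $\log J$ are omitted.

| Result | Rate |
|---|---|
| Zhu, Zhu and Li (2007), upper bound | $J^{9/4}(pq)^{3/2}/\sqrt n$ |
| Their estimator, worst case for large $J$ (Theorem 1) | $q\{\sqrt{\min(p,J)/n}+(J+p\sqrt J)/n\}$ |
| Minimax (Theorems 2 and 3) | $q\min\{1,\sqrt{\min(p,\sqrt J)/n}+\sqrt{pJ}/n\}$ |

Several of our tools are borrowed. Products over distinct observations were used to estimate spectral moments by Kong and Valiant (2017). Series corrections to an inverse Gram matrix appear in the theory of higher-order influence functions (Liu, Mukherjee, Newey and Robins (2017)), and our treatment of band matrices follows the idea of Demko, Moss and Smith (1984). The lower bounds use the second moment method for spiked models (see Perry, Wein, Bandeira and Moitra (2018)) and Dvoretzky's theorem. The main new tool is a variance bound for U-statistics of matrix powers of every degree, Lemma 5, which needs only four moments.

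Section 2 gives the criterion and the conditions. Section 3 treats the maximized criterion, and Section 4 the transformations. Limitations are discussed in Section 5, and all proofs are in the Appendix.

## 2. The Criterion and the Conditions

We observe $n\ge6$ independent copies of $(X,\boldsymbol Y)$, with $X\in R^p$ and $\boldsymbol Y=(Y_1,\ldots,Y_q)^T$. Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|V\|_{L_r}=(E\|V\|^r)^{1/r}$.

Let $\mathcal S$ be the span of basis functions $B_1,\ldots,B_J$, $J\ge2$, and put $\pi=\sqrt J(B_1,\ldots,B_J)^T$. We use one basis for all responses, although the upper bounds allow a different basis for each. The maximized criterion is
$$\mathbf C_J=\sum_{i=1}^q\lambda_i,\qquad \lambda_i=\max\big\{\|\mathrm{Cov}(X,h(Y_i))\|^2:\ h\in\mathcal S,\ \mathrm{Var}\,h(Y_i)\le1\big\}.\tag{2.1}$$
Replacing the moments by sample moments, with divisor $n$, gives the plug-in estimator $\hat{\mathbf C}_J=\sum_i\hat\lambda_i$ of Zhu, Zhu and Li (2007).

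Fix an integer $\nu\ge1$ and constants $0<c_0\le1\le C_0$. We use the following conditions.

**(C1)** The $B_j$ are non-random and non-negative, they sum to one, and $B_jB_k\equiv0$ when $|j-k|\ge\nu$. For all $i$ and $j$,
$$P\{B_j(Y_i)>0\}\le C_0/J,\qquad E\,\pi(Y_i)\pi(Y_i)^T\succeq c_0I.$$

**(C2)** For given $4\le r<\infty$, $\kappa>0$ and $1\le D\le p$,
$$\sup_{\|u\|=1}\|u^T(X-EX)\|_{L_r}\le\kappa,\qquad E\|X-EX\|^4\le D^2\kappa^4.$$

**(C3)** $J\log^3n\le c_1n$, where $c_1>0$ is a sufficiently small constant depending on $(\nu,c_0,C_0)$.

Condition (C1) holds for B-splines of order $\nu$ with quasi-uniform knots when each response has a density bounded above and below on the interval (Schumaker (1981, Chap. 4)). It also holds for slices of comparable probability. The proof of (1.1) likewise treats the knots as fixed and uses the bound $C_0/J$. The condition on the Gram matrix is not stated there; it is what bounds the coefficients of a spline of unit variance.

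In (C2), $D$ is an effective dimension, which can be small under strong collinearity. The first inequality implies the second with $D=p$. If we know only that $E(X_l-EX_l)^4\le1$ for each coordinate, then (C2) holds with $r=4$, $\kappa^2=p$ and $D=1$.

Let $\mathcal P$ be the class of laws satisfying (C1) and (C2), assumed non-empty, and define
$$t=\min(D,J^{2/r}),\qquad \delta_n=\sqrt{t/n}+\sqrt{JD}/n.\tag{2.2}$$
Positive constants $c$ and $C$ depend only on $(\nu,c_0,C_0)$ unless we say otherwise.

## 3. Estimation of the Criterion

### 3.1. The plug-in estimator

**Theorem 1.** *Assume (C3) and let $r=4$. Then*
$$\sup_{\mathcal P}E|\hat{\mathbf C}_J-\mathbf C_J|\le Cq\kappa^2\Big[\frac{\min\{D,\sqrt{\min(D,J)\log J}\}}{\sqrt n}+\frac{J+D\sqrt J}{n}\Big].\tag{3.1}$$
*There is a constant $J_0$ such that, for $J\ge J_0$,*
$$\sup_{\mathcal P}E|\hat{\mathbf C}_J-\mathbf C_J|\ge cq\kappa^2\Big[\sqrt{\frac{\min(D,J)}n}+\frac{J+D\sqrt J}{n}\Big].\tag{3.2}$$

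**Remark 1.** Under (C1), (C3) and bounded coordinatewise fourth moments, (3.1) improves (1.1) to
$$pq\,(n^{-1/2}+J/n).$$
For $J\ge J_0$ this is the exact worst-case order. To see this, apply (3.2) to a scalar covariate $V$ and take $X=(V,\ldots,V)^T$.

### 3.2. A U-statistic estimator

The plug-in estimator is biased upward, because the maximization exploits ranges of the response in which $X$ is noisy. We therefore estimate a matrix exponential almost without bias, and maximize only afterwards.

From observations $2k-1$ and $2k$, form the pair $((x_{2k}-x_{2k-1})/(2\kappa),\boldsymbol y_{2k})$. The new covariate has mean zero and satisfies (C2) with $\kappa=1$, and each $\lambda_i$ is divided by $4\kappa^2$. Split the new data into three parts of size $n_1=\lfloor n/6\rfloor$. For each response, carry out the following steps.

*Step 1.* Put $\eta=1/(2C_0)$, $\rho=1-\eta c_0/2$ and $L=\lceil\log J/\log(1/\rho)\rceil$. Divide the first part into $L+1$ blocks of equal size, discarding any remainder. Let $\hat G_0,\ldots,\hat G_L$ be the block means of $\pi\pi^T$, and define
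$$\Omega_0=\hat G_0^{-1},\qquad \Omega_l=\eta I+(I-\eta\hat G_l)\Omega_{l-1},\qquad \Omega=(\Omega_L+\Omega_L^T)/2.$$
If $\hat G_0$ is singular or $\Omega$ is not positive definite, set $\tilde\lambda_i=0$ and stop.

*Step 2.* For each observation $j$ in the second part, let $Z_j=\Omega^{1/2}\pi(y_{ij})x_j^T$. Put $U_0=I$. For $1\le k\le K=\lfloor n_1/2\rfloor$, let $U_k$ be the average of
$$Z_{j_1}Z_{j_2}^T\cdots Z_{j_{2k-1}}Z_{j_{2k}}^T$$
over all ordered tuples of distinct indices. With a sufficiently large constant $C_1$, define for $a=0,\ldots,n$
$$\tau_a=2^aC_1\delta_n,\qquad \hat F_a=\sum_{k=0}^K\frac{U_k}{k!\,\tau_a^k},\qquad \ell_a=\tau_a\log\frac{\|\hat F_a\|}{2^aJ}.$$

*Step 3.* Compute $\ell_a'$ in the same way from the third part. Let $\tilde\lambda_i$ be the largest of all the $\ell_a$ and $\ell_a'$, truncated to $[0,1]$.

The estimator is $\tilde{\mathbf C}_J=4\kappa^2\sum_i\tilde\lambda_i$. The next two theorems are our main result.

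**Theorem 2.** *Under (C3), for every $r\ge4$,*
$$\sup_{\mathcal P}E|\tilde{\mathbf C}_J-\mathbf C_J|\le Cq\kappa^2\min(1,\delta_n\log J),$$
*where $C$ does not depend on $r$.*

**Theorem 3.** *Let $J\le n$ and $r\ge4$. There is a constant $c>0$, depending also on $r$, such that every estimator $\check{\mathbf C}$ satisfies*
$$\sup_{\mathcal P}E|\check{\mathbf C}-\mathbf C_J|\ge cq\kappa^2\min(1,\delta_n).$$

**Remark 2.** For $r=4$ there are three regimes:
$$\delta_n\asymp\begin{cases}\sqrt{D/n},& D\le\sqrt J,\\ J^{1/4}/\sqrt n,&\sqrt J\le D\le n/\sqrt J,\\ \sqrt{JD}/n,& D\ge n/\sqrt J.\end{cases}$$
In the middle regime the rate does not depend on the dimension. Under (C3), $\mathbf C_J/(q\kappa^2)$ can be estimated consistently, uniformly over $\mathcal P$, if $JD\log^2J=o(n^2)$, and only if $JD=o(n^2)$. For $J\ge J_0$, the plug-in estimator needs $D\sqrt J=o(n)$. It is also suboptimal in low dimensions: when $J_0\le D=J\le\sqrt n$, its worst-case error is at least of order $\sqrt{J/n}$, whereas $\delta_n\asymp J^{1/4}/\sqrt n$.

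**Remark 3.** A spline with bounded $r$th moment is bounded by $CJ^{1/r}$. Hence at most $CJ^{2/r}$ eigenvalues of order one can compete for the maximum, and Dvoretzky's theorem shows that this order is reached. This explains the exponent in (2.2). A related restriction on SIR eigenvalues for normal covariates was found by Huang, Tian and Lin (2023). For covariates with bounded sub-Gaussian norm we may take $r=\max(4,\log J)$ and $\kappa^2\asymp\log J$. Theorem 2 then gives an error of order $(n^{-1/2}+\sqrt{pJ}/n)\log^2J$ per response.

## 4. Estimation of the Transformations

We now turn to the maximizer. Fix a response $Y_i$, and let $\lambda^{(1)}\ge\lambda^{(2)}$ be the two largest eigenvalues of $\mathrm{Cov}(E(X|Y_i))$, with $\lambda^{(2)}=0$ if $p=1$. We quantify uniqueness as follows.

**(C4)** $\lambda^{(1)}-\lambda^{(2)}\ge\gamma\kappa^2$ for a fixed $\gamma>0$.

Among all functions of mean zero and variance one, $\|\mathrm{Cov}(X,h(Y_i))\|^2$ then has a maximizer $h_0$ that is unique up to sign. Put
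$$b_J=\min_{h\in\mathcal S}\|h(Y_i)-h_0(Y_i)\|_{L_2},\qquad \mathcal L(h)=1-\mathrm{Corr}^2(h(Y_i),h_0(Y_i)),\qquad n_*=\frac{n^2}{n+D},$$
with $\mathcal L(h)=1$ for constant $h$.

We use the three parts of Section 3.2; the scaling by $2\kappa$ has no effect here. Let $\hat G$ be the mean of $\pi\pi^T$ in the first part, and let $\hat A_1$ and $\hat A_2$ be the means of $\pi x^T$ in the other two. Define $\hat h=\hat\theta^T\pi$, where $\hat\theta$ maximizes $\theta^T\hat A_1\hat A_2^T\theta$ subject to $\theta^T\hat G\theta=1$. This is a $J\times J$ generalized eigenvalue problem. If $\hat G$ is singular, take $\hat h=0$.

**Theorem 4.** *(i) Under (C1), (C2) and (C4), for every $x>0$,*
$$P\{\mathcal L(\hat h)>C(b_J^2+xJ/n_*)\}\le1/x+CJ^2/n_*,$$
*where $C$ depends also on $\gamma$.*

*(ii) Assume (C2), (C4) and $n_*\to\infty$. Suppose that $Y_i$ has a density on $[0,1]$ between two positive constants, and that $h_0$ lies in a fixed Hölder ball of order $s>1/2$. With equally spaced B-splines of order $\nu>s$ and $J\asymp n_*^{1/(2s+1)}$, we have, uniformly,*
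$$\mathcal L(\hat h)=O_p\big(n_*^{-2s/(2s+1)}\big).$$

*(iii) Given $s>0$ and $r\ge4$, there are $\gamma,c>0$ and a Hölder ball of order $s$ with the following property. For every estimator $\check h$, some law with $Y_i$ uniform on $[0,1]$, satisfying (C2) and (C4), and with $h_0$ in the ball, has*
$$P\big\{\mathcal L(\check h)\ge c\min(1,n_*^{-2s/(2s+1)})\big\}\ge1/4.$$

**Remark 4.** In this class, with $s>1/2$ and $D=p$, the transformation can be estimated consistently if and only if $p=o(n^2)$. The SIR direction, by contrast, requires $p=o(n)$. Such an asymmetry between left and right singular vectors was established for matrix denoising by Cai and Zhang (2018). Splitting the sample removes the bias from heteroscedastic noise, as modifying the diagonal does in Zhang, Cai and Wu (2022).

## 5. Further Discussion

Theorems 2 and 3 match up to constants for bounded $J$. In general they differ by a factor $\log J$, and we have not closed this gap. The estimator $\tilde{\mathbf C}_J$ uses the constants in (C1) and (C2), and we know no polynomial-time algorithm for it. Its purpose is to identify the attainable rate; the estimators in Theorems 1 and 4 are easy to compute. Knots chosen from an independent sample are covered by conditioning whenever (C1) holds. We have not treated knots chosen from the same sample, or penalized I-splines.

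## Appendix

The upper bounds are proved for one response, written $Y$, and then summed. We may take $EX=0$ and $\kappa=1$. Write $P_n$ for a sample mean, and put
$$G=E\pi\pi^T,\qquad A=E\pi X^T,\qquad \Lambda=A^TG^{-1}A.$$
Since $\mathcal S$ contains the constants, $\lambda=\|\Lambda\|\le1$. By (C1), $\|\pi\|^2\le J$ and $(\theta^T\pi)^2\le J\sum_j\theta_j^2B_j$. Hence $c_0I\preceq G\preceq C_0I$ and $\|A\|\le C$.

We use two published results.

**(R1)** (Tropp (2012, 2016)). Let $S_k$ be independent centered $J\times J$ matrices, and let $v=\max\{\|\sum ES_kS_k^T\|,\|\sum ES_k^TS_k\|\}$. Then
$$E\Big\|\sum S_k\Big\|\le C\sqrt{v\log J}+C\log J\,\big(E\max_k\|S_k\|^2\big)^{1/2}.$$
If $\|S_k\|\le b$ for all $k$, then $P(\|\sum S_k\|>x)\le2J\exp\{-x^2/(2v+2bx/3)\}$.

**(R2)** (Figiel, Lindenstrauss and Milman (1977)). For $2<r<\infty$ there are $c_r,C_r>0$ such that every $R^H$ has a subspace of dimension at least $\max(1,c_rH^{2/r})$ on which $(\sum_j|x_j|^r)^{1/r}\le C_rH^{1/r-1/2}\|x\|$.

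Call a matrix *stable* if its absolute row and column sums are at most a constant $C$. Its spectral norm is then at most $C$.

Let $G_1,G_2,\ldots$ be symmetric, with $\|G_l-G\|\le c_0/2$ and with zero $(j,k)$ entries for $|j-k|\ge\nu$. The product $\prod_{l=1}^a(I-\eta G_l)$ has norm at most $\rho^a$, and at most $2a\nu+1$ non-zero entries in each row and column. Therefore
$$\frac{\prod_{l=1}^a(I-\eta G_l)}{(2a\nu+1)\rho^a}\quad\text{and}\quad\eta\sum_{a\ge0}\prod_{l=1}^a(I-\eta G_l)\quad\text{are stable.}\tag{A.1}$$
Taking $G_l=G$ shows that $G^{-1}$ is stable.

**Lemma 1.** *If $\Gamma$ is stable and $f=A^T\Gamma\pi(Y)$, then*
$$\sup_{\|u\|=1}\|u^Tf\|_{L_4}\le C,\qquad \|f\|^2\le CJ^{2/r},\qquad E\|f\|^4\le Ct^2.$$

**Proof.** Let $V$ be a random vector, let $b\in\{4,r\}$, and put $z_j=JE(B_jV)$. Hölder's inequality gives $\|z_j\|^b\le C_0^{b-1}JE(B_j\|V\|^b)$. A stable matrix is bounded on $\ell_b$, uniformly in $b$. Thus $w_k=\sum_j\Gamma_{jk}z_j$ satisfies
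$$\Big(\sum_k\|w_k\|^b\Big)^{1/b}\le CJ^{1/b}\|V\|_{L_b}.$$
By convexity, $\sum_kw_kB_k(Y)$ is bounded by $CJ^{1/b}\|V\|_{L_b}$ and has $L_b$ norm at most $C\|V\|_{L_b}$. This sum equals $u^Tf$ when $V=u^TX$, and equals $f$ when $V=X$. Use $b=4$ and $b=r$ in the first case, and $b=4$ in the second. □

**Lemma 2.** *Assume (C3) and consider a sample of size $n'\ge cn/\log n$.*

*(a) For fixed $x_0>0$ and sufficiently small $c_1$, $P(\|P_{n'}\pi\pi^T-G\|>x_0)\le n^{-5}$.*

*(b) Let $f$ and $g$ take values in fixed subspaces of dimension at most $J$, and let their unit linear combinations have $L_4$ norm at most $C$. If $\|f\|^2\le C\sqrt J$ and $E\|f\|^4+E\|g\|^4\le Cw^2$, then*
$$E\|P_{n'}fg^T-Efg^T\|\le C\sqrt{w\log J/n'}.$$

**Proof.** For (a), use the tail bound in (R1) with $v,b\le CJ/n'$. For (b), take $S_k=(f_kg_k^T-Efg^T)/n'$. The Cauchy–Schwarz inequality gives $v\le Cw/n'$, and
$$E\max_k\|S_k\|^2\le(n'E\|S_1\|^4)^{1/2}\le C(w/n')\sqrt{J/n'}.$$
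Now use (R1) and $J\log^2J\le Cn'$. □

**Lemma 3.** *Under (C1), there are $\psi_1,\ldots,\psi_H\in\mathcal S$, with $cJ\le H\le J$, such that $\psi_j\psi_k\equiv0$ for $j\ne k$ and*
$$E\psi_j=0,\qquad E\psi_j^2=1,\qquad |\psi_j|\le C\sqrt J,\qquad cJ\le E\psi_j^4\le CJ.$$

**Proof.** For $l=1+(j-1)(\nu+1)\le J-1$, choose $\psi_j$ in the span of $B_l$ and $B_{l+1}$ with mean zero and variance one. Then $\psi_j=\theta^T\pi$ with $\|\theta\|^2\le1/c_0$, which gives the upper bounds. Also $1\le E\psi_j^4\,P(\psi_j\ne0)\le2C_0E\psi_j^4/J$. □

In the lower bounds we take $Y_1=\cdots=Y_q=Y$, which gives the factor $q$. For Theorems 1 and 3, $Y$ may have any law satisfying (C1). The covariates lie in $R^d$ with $d\le D$ and are padded with zeros, so the second inequality of (C2) follows from the first. It suffices to verify the first with a constant in place of $\kappa$, since $X$ can then be rescaled. The vector $\xi\sim N(0,I_d)$ is independent of $Y$.

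**Proof of Theorem 1.** Let $\hat G=P_n\pi\pi^T$, $\hat A=P_n\pi X^T$ and $\hat\Lambda=\hat A^T\hat G^+\hat A$, where $\hat G^+$ is the Moore–Penrose inverse. Least squares gives
$$u^T\hat\Lambda u=\max_{h\in\mathcal S}P_n(2h\,u^TX-h^2),\qquad \hat\lambda=\|\hat\Lambda-\bar X\bar X^T\|.\tag{A.2}$$
Let $\mathcal E=\{\|\hat G-G\|\le c_0/2\}$. Since $\hat\lambda\le P_n\|X\|^2$, Lemma 2(a) and the Cauchy–Schwarz inequality show that $\mathcal E^c$ contributes at most $CD/n$ to the risk. Also $E\|\bar X\|^2\le D/n$.

Put $m=A^TG^{-1}\pi$, $\varepsilon=X-m$ and $N=P_n\pi\varepsilon^T$. Then $EN=0$ and $\hat A=\hat GG^{-1}A+N$. On $\mathcal E$,
$$\hat\Lambda=\Lambda_1+N^T\hat G^{-1}N,\qquad \Lambda_1=P_n(mm^T+m\varepsilon^T+\varepsilon m^T),$$
and $E\Lambda_1=\Lambda$.

Let $\Pi$ project onto the range of $A^T$, and let $\Pi'=I-\Pi$. Because $\hat\Lambda\succeq0$,
$$\|\Pi\hat\Lambda\Pi\|\le\|\hat\Lambda\|\le\|\Pi\hat\Lambda\Pi\|+\|\Pi'\hat\Lambda\Pi'\|.$$
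As $\Pi'\Lambda_1\Pi'=0$, we obtain on $\mathcal E$
$$\big|\|\hat\Lambda\|-\lambda\big|\le\|\Pi(\Lambda_1-\Lambda)\Pi\|+C\|N\|^2.$$
Apply Lemmas 1 and 2(b) with $f=m$, $g=\Pi(\varepsilon+m/2)$ and $w=\min(D,J)$. The first term then has mean at most $C\sqrt{\min(D,J)\log J/n}$. Its mean is also at most $CD/\sqrt n$, by the second moment of its Frobenius norm.

Next, $N^TN=n^{-2}\sum_{a,b}(\pi_a^T\pi_b)\varepsilon_a\varepsilon_b^T$. The part with $a=b$ has a mean of norm at most $CJ/n$, and its mean squared Frobenius deviation is at most $CJ^2D^2/n^3$. The remaining terms, grouped by unordered pairs, are orthogonal. The mean squared Frobenius norm of their sum is therefore at most
$$2n^{-2}E\{(\pi_1^T\pi_2)^2\|\varepsilon_1\|^2\|\varepsilon_2\|^2\}\le2n^{-2}E\{(\pi_1^T\pi_2)^2\|\varepsilon_1\|^4\}\le CJD^2/n^2.$$
Thus $E\|N\|^2\le C(J+D\sqrt J)/n$, which proves (3.1).

For (3.2) we use three laws. In the first two, $\lambda=0$, and (A.2) gives $E\hat\lambda\ge cE(1_{\mathcal E}\|\hat A\|^2)-E\|\bar X\|^2$.

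First take $d=1$ and $X=\xi$. Given the responses, $\|\hat A\|^2$ has mean $\mathrm{tr}\,\hat G/n$. Hence $E\hat\lambda\ge(cJ-1)/n$.

Second, take $d=\lfloor D\rfloor$ and $X=J^{-1/4}\psi_1(Y)\xi$. Then $\|\hat A\|^2\ge c_0\|P_n\psi_1X\|^2$, and the right side has conditional mean $c_0dP_n\psi_1^4/(n\sqrt J)$. Since $E(1_{\mathcal E}P_n\psi_1^4)\ge cJ-CJ^2n^{-5}$, we get $E\hat\lambda\ge d(cJ-1)/(n\sqrt J)$.

Third, let $d=\min(\lfloor D\rfloor,H)$. If $d=1$, the first term of (3.2) follows from Theorem 3. Otherwise take
$$X=J^{-1/4}\{(\psi_1,\ldots,\psi_d)^T+\psi_1\xi\}.$$
Lemma 3 gives bounded fourth moments, and $\lambda=J^{-1/2}$. With $e_1$ the first coordinate vector,
$$\sqrt J\Lambda_1=\mathrm{diag}(P_n\psi_j^2)+e_1\zeta^T+\zeta e_1^T,\qquad \zeta=P_n\psi_1^2\xi.$$
We can write $\zeta=\sqrt{V/n}\,\xi_0$, where $V=P_n\psi_1^4$ and $\xi_0$ is standard normal and independent of the responses. Since $EV\ge cJ$ and $EV^2\le CJ^2+CJ^3/n\le CJ^2$, Hölder's inequality gives $E\sqrt V\ge c\sqrt J$.

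Let $\xi_0'$ be $\xi_0$ with its first coordinate set to zero, and let $u=(e_1+\xi_0'/\|\xi_0'\|)/\sqrt2$. Then
$$Eu^T\Lambda_1u=\lambda+E\sqrt V\,E\|\xi_0'\|/\sqrt{Jn}\ge\lambda+c\sqrt{d/n}.$$
By (A.2), $\hat\Lambda\succeq\Lambda_1$ always. Thus $E\hat\lambda-\lambda\ge c\sqrt{d/n}-2d/(n\sqrt J)$. For $J\ge J_0$, the three laws give the three terms of (3.2). □

The proof of Theorem 2 needs two more lemmas. Let $\mathcal E_1$ be the event that $\|\hat G_l-G\|\le x_0$ for all $0\le l\le L$, where $x_0\le c_0/2$ is a small constant. Put $\lambda_*=\|A^T\Omega A\|$.

**Lemma 4.** *We have $P(\mathcal E_1^c)\le n^{-4}$. On $\mathcal E_1$, $\Omega$ is stable and positive definite. Moreover,*
$$E(1_{\mathcal E_1}|\lambda_*-\lambda|)\le C\sqrt{t/n}\,\log J.$$

**Proof.** The blocks have size $n'\ge cn/\log J$, so Lemma 2(a) gives the first claim. Expand $\hat G_0^{-1}$ in a Neumann series. By (A.1), $\Omega_l$ is stable whenever $\hat G_0,\ldots,\hat G_l$ are within $x_0$ of $G$. With $R=I-\eta G$, the recursion gives
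$$\Omega_L-G^{-1}=R^L(\hat G_0^{-1}-G^{-1})-\eta\sum_{l=1}^LR^{L-l}(\hat G_l-G)\Omega_{l-1}.$$
On $\mathcal E_1$ this has norm at most $Cx_0$, so $\Omega$ is positive definite if $x_0$ is small.

Multiply by $A^T$ on the left and $A$ on the right. On $\mathcal E_1$, the first term contributes at most $C\rho^LE\|\hat G_0-G\|_F\le C/\sqrt{n'}$ to the mean norm, because $\rho^L\le1/J$.

The $l$th summand becomes the centered block mean of $fg^T$, with $f=A^TR^{L-l}\pi$ and $g=A^T\Omega_{l-1}^T\pi$. Enlarge $\mathcal E_1$ to the corresponding event for blocks $0,\ldots,l-1$, and condition on those blocks. By (A.1) and Lemmas 1 and 2(b), this summand contributes at most
$$C\{2(L-l)\nu+1\}\rho^{L-l}\sqrt{t\log J/n'}.$$
Summing over $l$ completes the proof. □

Now condition on the first part of the data, and assume $\mathcal E_1$. Put
$$\phi=\Omega^{1/2}\pi,\qquad M=E\phi X^T,\qquad T=MM^T.$$
Then $EU_k=T^k$ and $\|T\|=\lambda_*\le C$.

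**Lemma 5.** *There is a constant $C_2$ such that, for unit vectors $u,v$, for $1\le k\le K$, and with $\mu=\max(\lambda_*,C_2k\delta_n)$,*
$$\mathrm{Var}(u^TU_kv)\le Ck\delta_n\mu^{2k-1}.$$

**Proof.** *Quadratic forms.* For a random vector $a$, define
$$Q(a)=\sup_{\|\Gamma\|_F\le1}\|a^T\Gamma a\|_{L_2}.$$
For fixed matrices $S$ and $\Gamma$, and with $(a,b)$ the stacked vector,
$$Q(Sa)\le\|S\|^2Q(a),\quad E(a^T\Gamma b)^2\le\|\Gamma\|_F^2Q(a)Q(b),\quad Q((a,b))\le Q(a)+Q(b).\tag{A.3}$$
The first inequality is immediate. The second follows from
$$(a^T\Gamma b)^2\le\{a^T(\Gamma\Gamma^T)^{1/2}a\}\{b^T(\Gamma^T\Gamma)^{1/2}b\}.$$
The third follows by applying the second to the four blocks of $\Gamma$ and using the Cauchy–Schwarz inequality.

We claim that
$$Q(\phi)\le C\sqrt J,\qquad Q(X)\le\sqrt D,\qquad Q(M^T\phi)Q(MX)\le C\lambda_*t.\tag{A.4}$$
If $\|a\|^2\le w$, then $(a^T\Gamma a)^2\le w\|\Gamma a\|^2$, so $Q(a)^2\le w\|Eaa^T\|$. This gives the first bound.

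Next, $Q(X)^2$ is the spectral norm of $E(X\otimes X)(X\otimes X)^T$. With $X'$ an independent copy, the squared Frobenius norm of this matrix is $E(X^TX')^4\le E\|X\|^4\le D^2$. This gives the second bound.

Since $M^T\phi=A^T\Omega\pi$, Lemma 1 and the same two arguments give
$$Q(M^T\phi)^2\le C\min(D,\lambda_*J^{2/r}).$$
By (A.3), $Q(MX)\le\lambda_*\sqrt D$. Also, by the singular value decomposition and (C2), $\|X^TSX\|_{L_2}$ is at most the nuclear norm of $S$. Hence $Q(MX)\le\|M\|\|M\|_F$. By Lemma 1,
$$\|M\|_F^2\le C\,\mathrm{tr}\,\Lambda=CE\|A^TG^{-1}\pi\|^2\le CJ^{2/r}.$$
The product in (A.4) is thus at most both $C\lambda_*D$ and $C\lambda_*J^{2/r}$, proving the claim.

*Hoeffding decomposition.* Let
$$\mathbf Z_j=\begin{pmatrix}0&Z_j\\Z_j^T&0\end{pmatrix},\qquad \mathbf M=E\mathbf Z_j,$$
and pad $u$ and $v$ with zeros. Then $u^TU_kv$ is the average of $u^T\mathbf Z_{j_1}\cdots\mathbf Z_{j_{2k}}v$. For $1\le j\le2k$, define the multilinear function
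$$\Phi_j=\sum_{a_0+\cdots+a_j=2k-j}u^T\mathbf M^{a_0}\mathbf Z_1\mathbf M^{a_1}\cdots\mathbf Z_j\mathbf M^{a_j}v,$$
where the $a_l$ are non-negative integers.

Expanding each factor about $\mathbf M$ writes $u^T(U_k-T^k)v$ as a sum of orthogonal degenerate U-statistics. The $j$th kernel is $\Phi_j$, centered in each argument and symmetrized. Neither operation increases the $L_2$ norm, so
$$\mathrm{Var}(u^TU_kv)\le\sum_{j=1}^{2k}\binom{n_1}{j}^{-1}E\Phi_j^2\le\sum_{j=1}^{2k}(j/n_1)^jE\Phi_j^2.\tag{A.5}$$

*A contour integral.* Fix $j$, and let $\beta=\sqrt\mu\{1+j/(2k)\}$ and $R_z=(zI-\mathbf M)^{-1}$. Expanding $R_z$ in powers of $1/z$ shows that
$$\Phi_j=\frac1{2\pi\mathrm i}\oint_{|z|=\beta}z^{2k}\,u^TR_z\mathbf Z_1R_z\cdots\mathbf Z_jR_zv\,dz.$$
Put
$$W=\{\beta I-(\mathbf M^2)^{1/2}\}^{-1},\qquad \tilde Z_l=W^{1/2}\mathbf Z_lW^{1/2},\qquad \omega=\|E\,\tilde Z_1\otimes\tilde Z_1\|.$$
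On the circle, $R_z=W^{1/2}O_zW^{1/2}$ with $\|O_z\|\le1$. Let $u_z=W^{-1/2}R_zu$ and $v_z=W^{-1/2}R_zv$. The bilinear form in the integral equals $u_z^T\tilde Z_1O_z\cdots O_z\tilde Z_jv_z$. Tensoring it with its conjugate and using independence bounds its second absolute moment by $\|u_z\|^2\|v_z\|^2\omega^j$.

For each eigenvalue $\sigma$ of $\mathbf M$,
$$\frac1{2\pi}\oint\frac{\beta-|\sigma|}{|z-\sigma|^2}\,|dz|=\frac\beta{\beta+|\sigma|}\le1.$$
Hence $(2\pi)^{-1}\oint\|u_z\|^2|dz|\le1$, and likewise for $v_z$. The Minkowski and Cauchy–Schwarz inequalities now give
$$E\Phi_j^2\le\beta^{4k}\omega^j\le\mu^{2k}(e^2\omega)^j.\tag{A.6}$$

*The bound for $\omega$.* We have $\tilde Z=ab^T+ba^T$, with $a=W^{1/2}(\phi,0)$ and $b=W^{1/2}(0,X)$. Moreover, $\omega$ is the supremum of $E\,\mathrm{tr}(\Gamma^T\tilde Z\Gamma'\tilde Z)$ over $\|\Gamma\|_F,\|\Gamma'\|_F\le1$. Expanding this trace into four terms and using (A.3) gives $\omega\le4Q(a)Q(b)$.

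Let $x=j\mu/k\le2\mu$. For $0\le\sigma\le\sqrt\mu$ we have $\beta^2-\sigma^2\ge x$, and so
$$\frac1{\beta-\sigma}\le\frac2\beta\Big(1+\frac{\sigma^2}{\beta^2-\sigma^2}\Big)\le\frac2{\sqrt\mu}\Big(1+\frac{\sigma^2}x\Big).$$
Thus $W\preceq2\mu^{-1/2}(I+\mathbf M^2/x)$. It follows that $W^{1/2}y=S(y,\mathbf My/\sqrt x)$ for all $y$, for a fixed matrix $S$ with $\|S\|^2\le2\mu^{-1/2}$. By (A.3) and (A.4),
$$\begin{aligned}\omega&\le\frac{16}\mu\Big\{Q(\phi)+\frac{Q(M^T\phi)}x\Big\}\Big\{Q(X)+\frac{Q(MX)}x\Big\}\\&\le\frac C\mu\Big\{\sqrt{JD}\Big(1+\frac{\lambda_*}x\Big)+\frac{\lambda_*t}{x^2}\Big\}\le C\Big(\frac{\sqrt{JD}}x+\frac t{x^2}\Big).\end{aligned}$$
With $\alpha=k\delta_n/\mu\le1/C_2$, this gives $j\omega/n_1\le C(\alpha+\alpha^2)$. By (A.5) and (A.6), the variance is at most $\mu^{2k}\sum_{j\ge1}(C\alpha)^j$. This is at most $C\alpha\mu^{2k}$ when $C_2$ is large. □

**Proof of Theorem 2.** We continue to work conditionally on $\mathcal E_1$. Let $s_a=\lambda_*/\tau_a$. For unit $u$ and $v$, Lemma 5 bounds the standard deviation of $u^T\hat F_av$ by
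$$C\sqrt{\delta_n/\tau_a}\sum_{k\ge1}\frac{\sqrt k\,s_a^{k-1/2}}{k!}+C\sum_{k\ge1}\frac{(C_2k\delta_n/\tau_a)^k}{k!}.$$
The first sum is at most $e^{s_a}$, by Jensen's inequality for the Poisson law. The second is dominated by a geometric series, since $k^k\le e^kk!$. For large $C_1$, therefore,
$$\mathrm{Var}(u^T\hat F_av)\le2^{-a}e^{2s_a}/16.\tag{A.7}$$
Also $s_a\le C\sqrt n/C_1\le K/4$. Markov's inequality for the Poisson law then gives
$$\tfrac34e^{s_a}\le\sum_{k=0}^K\frac{s_a^k}{k!}=\|E\hat F_a\|\le e^{s_a}.\tag{A.8}$$

Let $\ell$ be the maximum of $0$ and all the $\ell_a$ and $\ell_a'$. Summing (A.7) over the $J^2$ entries and using (A.8) gives $E\|\hat F_a\|^2\le J^2e^{2s_a}$. Since $(\log x)_+\le x^2$, we get $E(\ell_a-\lambda_*)_+\le4^{-a}\tau_a$. Hence
$$E(\ell-\lambda_*)_+\le4C_1\delta_n.$$

For the other direction, apply Chebyshev's inequality with $u=v$ a leading eigenvector of $T$. By (A.7) and (A.8), $P(\|\hat F_a\|<e^{s_a}/2)\le2^{-a}$. Put $g_a=\tau_a\log(2^{a+1}J)$. The second and third parts of the data are independent, so $P(\lambda_*-\ell>g_a)\le4^{-a}$. Since $\lambda_*-\ell\le\lambda_*\le g_n$,
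$$E(\lambda_*-\ell)_+\le g_0+\sum_{a=0}^{n-1}4^{-a}g_{a+1}\le C\delta_n\log J.$$
Truncation at one does not increase the distance to $\lambda\in[0,1]$, and makes it at most one. Lemma 4 completes the proof. □

**Proof of Theorem 3.** Here constants may depend on $r$. We compare $X=f_0(Y)+\xi$ with $X=f_0(Y)+g(Y)+\xi$, where $g$ is drawn once from a prior.

Let $g'$ be an independent draw, and suppose that $|g^Tg'|\le C$. The chi-square divergence of the mixture from the null law of the sample then satisfies
$$1+\chi^2=E_{g,g'}\{E_Ye^{g^Tg'}\}^n\le E_{g,g'}\exp\{nE_Y(g^Tg')+CnE_Y(g^Tg')^2\}.\tag{A.9}$$
If this is at most $2$, the total variation distance is at most $1/2$. If also $g$ increases $\lambda$ by $\Delta$, every estimator of $\lambda$ has worst-case risk at least $\Delta/4$.

Let $w$ and $w'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and put $z=w^Tw'$. Then $Ee^{xz}\le e^{x^2/(2d)}$ for all $x$, and consequently $Ee^{dz^2/4}\le\sqrt2$. Write $\psi=(\psi_1,\ldots,\psi_H)^T$, and let $\alpha>0$ be a small constant.

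For the first term of $\delta_n$, use (R2) to choose $d$ with $ct\le d\le t$, and an $H\times d$ matrix $V$ whose orthonormal columns lie in the subspace given there. Put $f_0=V^T\psi$. Then $Ef_0=0$ and $Ef_0f_0^T=I_d$. Since the $\psi_j$ have disjoint supports, for unit $u$,
$$E|u^Tf_0|^r\le(C\sqrt J)^{r-2}\sum_j|(Vu)_j|^r\le C,\qquad |u^Tf_0|\le CJ^{1/r}.$$
Take $g=\theta ww^Tf_0$ with $\theta=\sqrt{\alpha d/n}$. This increases $\lambda$ from $1$ to $(1+\theta)^2$. As $d\le\sqrt J$, we have $|g^Tg'|\le C\theta^2\sqrt J\le C$. Further,
$$E_Y(g^Tg')=\theta^2z^2,\qquad E_Y(g^Tg')^2\le C\theta^4z^2.$$
Thus (A.9) is at most $E\exp(C\alpha dz^2)\le2$, and the risk is at least $c\sqrt{t/n}$.

For the second term we use a rank-one prior, as in Thépaut and Verzelen (2021). Take $d=\lfloor D\rfloor$, $f_0=0$ and $g=\theta(v^T\psi)w$. Here $v$ is uniform on $\{\pm H^{-1/2}\}^H$ and independent of $w$, and $\theta^2=\alpha\min(1,\sqrt{Jd}/n)$. Then $|v^T\psi|\le C$, and $\lambda$ increases from $0$ to $\theta^2$. The exponent in (A.9) is at most $n\theta^2z\,v^Tv'+Cn\theta^4z^2$. Averaging over $v$ and $v'$, and using $cJ\le H\le n$, gives
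$$1+\chi^2\le E\exp\{n^2\theta^4z^2/(2H)+Cn\theta^4z^2\}\le E\exp(C\alpha^2dz^2)\le2.$$
The risk is thus at least $c\min(1,\sqrt{JD}/n)$. □

**Proof of Theorem 4.** (i) The normalization of Section 3.2 replaces $\gamma$ by $\gamma/4$, which we again call $\gamma$. The quadratic form $\|EhX\|^2$ on $L_2$ has the same non-zero eigenvalues as $\mathrm{Cov}(E(X|Y))$. For $Eh^2=1$, with angles taken in $L_2$,
$$\lambda^{(1)}\cos^2\angle(h,h_0)\le\|EhX\|^2\le\lambda^{(1)}-\gamma\sin^2\angle(h,h_0).$$
The first inequality, applied to the normalized projection of $h_0$ on $\mathcal S$, gives $\lambda\ge\lambda^{(1)}-b_J^2$. By the second, the maximizer $h_J$ in $\mathcal S$ satisfies $\sin^2\angle(h_J,h_0)\le b_J^2/\gamma$.

We may assume $b_J^2\le\gamma/2$, since otherwise the claim is trivial. Then $\lambda\ge\gamma/2$. By the Courant–Fischer theorem, the form restricted to $\mathcal S$ has eigengap at least $\gamma/2$. Also $h_J=\lambda^{-1/2}u^TA^TG^{-1}\pi$ for a unit vector $u$, so $\|h_J\|_{L_4}\le C$ by Lemma 1.

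Replace $\pi$ by $G^{-1/2}\pi$, which leaves $\hat h$ unchanged. Now $G=I$, $\|\pi\|^2\le CJ$, $\|A\|\le1$ and $\|A\|_F^2\le J$. Write $h_J=\theta^T\pi$, $S=AA^T$ and $N_b=\hat A_b-A$, and let $\hat S$ be the symmetric part of $\hat A_1\hat A_2^T$. We have
$$\hat A_1\hat A_2^T-S=N_1\hat A_2^T+AN_2^T.$$
For fixed $v$, $E\|N_bv\|^2\le CJ\|v\|^2/n$. By (C2) and the $L_4$ bound on $h_J$,
$$E\|\hat A_2\|_F^2\le CJ(1+D/n),\qquad E\|\hat A_2^T\theta\|^2\le C(1+D/n),\qquad E\|AN_2^T\theta\|^2\le CJ/n.$$
The same bounds hold with the indices exchanged. Independence of the parts therefore gives
$$E\|\hat S-S\|_F^2+E\|\hat G-I\|_F^2\le CJ^2/n_*,$$
$$E\|(\hat S-S)\theta\|^2+E\|(\hat G-I)\theta\|^2\le CJ/n_*.\tag{A.10}$$

Outside an event of probability $CJ^2/n_*$, we thus have $\Delta=\|\hat S-S\|+\|\hat G-I\|\le\gamma/20$. Comparing Rayleigh quotients, the largest generalized eigenvalue $\hat\mu$ is then within $2\Delta$ of $\lambda$. Hence $\hat\mu\hat G-\hat S$ is within $4\Delta$ of $\lambda I-S$.

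Write $\hat\theta=\alpha\theta+w$ with $w\perp\theta$. From $\hat S\hat\theta=\hat\mu\hat G\hat\theta$,
$$\tfrac\gamma4\|w\|^2\le w^T(\hat\mu\hat G-\hat S)w=\alpha w^T\{(\hat S-S)-\hat\mu(\hat G-I)\}\theta.$$
Therefore $\sin\angle(\hat h,h_J)\le C\{\|(\hat S-S)\theta\|+\|(\hat G-I)\theta\|\}$. Since $Eh_0=0$, we have $\mathcal L(\hat h)\le\sin^2\angle(\hat h,h_0)$. The triangle inequality for sines, (A.10) and Markov's inequality prove (i).

(ii) Here (C1) holds and $b_J\le CJ^{-s}$ (Schumaker (1981, Chaps. 4 and 6)). Since $s>1/2$, $J^2/n_*\to0$, and (i) applies.

(iii) Fix a smooth $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. Let $H=\max(H_0,\lceil n_*^{1/(2s+1)}\rceil)$ and $\beta=\alpha H^{-s}$, where $H_0$ is large and $\alpha\le1/2$ is small. For $\sigma\in\{\pm1\}^H$, define
$$h_\sigma(y)=\sqrt{2(1-\beta^2)}\,\varphi(2y)+\sqrt2\,\beta\sum_{j=1}^H\sigma_j\varphi(2Hy-H-j+1).$$
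These functions have mean zero and variance one, and lie in a fixed Hölder ball.

By the Varshamov–Gilbert bound, there are at least $e^{H/8}$ sign vectors at pairwise Hamming distance at least $H/4$. For any two of them, $1/2\le Eh_\sigma h_{\sigma'}\le1-\beta^2/2$. Thus a function can have loss below $\beta^2/8$ with respect to at most one of these $h_\sigma$.

Let $d=\lfloor D\rfloor$ and $X=h_\sigma(Y)w+\xi$, where $w\sim N(0,I_d/d)$ is drawn once. By convexity, the Kullback–Leibler divergence between two of these mixtures is at most $2n\beta^2$.

For a second bound, condition on the responses and let $\mathbf h_\sigma\in R^n$ contain the values of $h_\sigma$. The $d$ columns of the covariate matrix are independent $N(0,I_n+\mathbf h_\sigma\mathbf h_\sigma^T/d)$ vectors. For covariances $\Sigma,\Sigma'\succeq I$, the Gaussian divergence is at most
$$\tfrac12\mathrm{tr}\{(\Sigma-\Sigma')(\Sigma'^{-1}-\Sigma^{-1})\}\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$
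Since the $h_\sigma$ are bounded, averaging over the responses bounds the divergence of the mixtures by $Cn^2\beta^2/d$.

The smaller of the two bounds is at most $Cn_*\beta^2\le C\alpha^2H$. By Fano's inequality, the probability of a loss of at least $\beta^2/8$, averaged over $\sigma$ and $w$, is at least
$$1-8(C\alpha^2H+\log2)/H\ge3/4.$$
Markov's inequality gives $P(\|w\|^2>4)\le1/4$, and Chernoff's bound gives $P(\|w\|^2<1/50)\le(e/50)^{d/2}<1/4$. Hence, for some $\sigma$ and some $w$ with $1/50\le\|w\|^2\le4$, such a loss has probability at least $1/4$. For this law, (C2) holds with a constant $\kappa$, $\lambda^{(1)}=\|w\|^2$, $\lambda^{(2)}=0$ and $h_0=\pm h_\sigma$. This proves (iii). □
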